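# How much noise can hide in a confounder?

Claude

*Autonomous unpublished manuscript*

## Abstract

Janzing, Peters, Mooij and Schölkopf showed that the noise moments of a nonlinear, invertible confounder model can be recovered in the limit where the noise level $1/\ell$ tends to zero. We determine how accurately this can be done. We consider monotone nonlinear curves of Hölder smoothness $\beta>1$ with slopes bounded above and below, a Lipschitz confounder density, and unknown noise with sufficiently many bounded moments. For sample sizes $\ell^3\le n\le e^\ell$, the minimax error for the $k$th cumulant of either noise variable, $k\ge2$, has exact order
$$n^{-1/2}+\ell^{-k(\beta-1)}.$$
Thus the variances have an error floor that exponentially many observations cannot lower, and the floor is smaller for each higher cumulant. If the two noise variables have one known shape with all moments finite, and $n$ is a large power of $\ell$, the variances can be estimated at rate $n^{-1/2}$ if and only if that shape is not Gaussian.

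## 1 Introduction

A dependence between two observed variables may be due to a hidden common cause. Janzing et al. [2009] proposed to detect such a cause by fitting a model for confounders with additive noise (CAN) and comparing the two noise variances. Their Theorem 1 supports this proposal: if an invertible, nonlinear confounder curve is enlarged by a factor $\ell$ while the noise stays fixed, every noise moment can be computed up to an error that vanishes as $\ell\to\infty$. The theorem states no rate. Enlarging the curve divides its second derivative by $\ell$, so the error bound behind it gives nothing better than order $1/\ell$. The authors expect larger errors for higher moments. We ask what the best possible accuracy is.

At a fixed noise level, identifiability has been studied by Schennach and Hu [2013] and, for light-tailed signals, by Gassiat et al. [2022]. Expansions for small measurement error appear in Chesher [1991]. Using an instrumental variable, and allowing heteroscedastic errors, Evdokimov and Zeleneev [2024] recover the error variance with relative error $O(1/\ell)$ given three derivatives, and $O(1/\ell^2)$ given four derivatives and zero skewness. When the regressor is observed without noise, the residual variance can be estimated at the parametric rate even for rough curves [Wang et al., 2008, Shen et al., 2020]. Logarithmic rates for an unknown noise level in univariate deconvolution were obtained by Butucea and Matias [2005]. To our knowledge, neither the optimal dependence on $\ell$ nor its improvement with the order of the cumulant was known.

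We divide the enlarged picture by $\ell$ and write $\sigma:=1/\ell$. We observe $n$ independent copies of
$$X=T+\sigma N_X,\qquad Y=v(T)+\sigma N_Y,\tag{1}$$
where $T,N_X,N_Y$ are jointly independent and $\ell$ is known.

**Definition 1** *For $\beta\ge1$, an integer $p\ge2$ and $B\ge1$, the class $\mathcal M(\beta,p,B)$ consists of the models (1) with the following properties.*

*(a) $T$ has a $B$-Lipschitz density $s$, and $s(0),s(1)\ge1/B$.*

*(b) $v$ is continuously differentiable, $1/B\le v'\le B$ and $v'(1)-v'(0)\ge1/B$. If $\beta>1$ and $d:=\lceil\beta\rceil-1$, then also $|v^{(j)}|\le B$ for $1\le j\le d$ and $|v^{(d)}(t)-v^{(d)}(t')|\le B|t-t'|^{\beta-d}$.*

*(c) $N_X$ and $N_Y$ are centered, and their $p$th absolute moments are at most $B$.*

The smoothness assumed in the theorem of Janzing et al. corresponds to $\beta=2$, and that in their definition of CAN models to $\beta=1$. Let $\kappa_k$ denote the $k$th cumulant.

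**Definition 2** *The minimax error of a parameter over a class of models is the infimum of all $\varepsilon$ such that some estimator is, in every model of the class, within $\varepsilon$ of the parameter with probability at least $3/4$.*

Throughout, $\ell$ is sufficiently large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the class and on $k$, but not on $n$, $\ell$ or the individual model.

Section 2 proves the lower bound. Section 3 gives an estimator that attains it. Section 4 treats noise of known shape, and Section 5 concludes.

## 2 Theoretical limits

Consider a ripple in the curve whose wavelength is a small multiple of $\sigma$. Smoothness allows it an amplitude of order $\sigma^\beta$, which is $\ell^{1-\beta}$ in units of the noise. If the noise blurs the phase of the ripple, the ripple acts like one more independent noise term, and so it changes the $k$th cumulant by order $\ell^{-k(\beta-1)}$.

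Hiding oscillations under smooth noise is a standard device in deconvolution [Fan and Truong, 1993], and Genovese et al. [2012] use it for manifolds. Trading noise variance for variation of the mean, with matched Gaussian moments, appears in Wang et al. [2008]. We combine the two ideas. Let $\Theta$ be uniform on $[-\pi,\pi]$.

**Lemma 1** *For every $M$, each vector sufficiently close to the first $M$ moments of $\mathcal N(0,1)$ is the vector of the first $M$ moments of $W(\Theta)$ for some smooth, even, $2\pi$-periodic function $W$.*

Proof: Take the $M$-point Gauss–Hermite rule, with nodes $x_j$ and weights $w_j>0$. Partition the circle into symmetric unions of intervals $I_j$ of probability $w_j$. The step function $\sum_jx_j1_{I_j}$ has the first $M$ Gaussian moments. As a function of the nodes, its moment vector has the invertible Jacobian $(iw_jx_j^{i-1})_{i,j}$.

Replace the indicators by even mollifications. The moment vector remains a polynomial map of the nodes, and its coefficients converge to those of the original map. By the inverse function theorem, for a fine enough mollification its image contains a neighborhood of the Gaussian vector. □

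Let $s$ be the standard normal density and $v_0(t):=2t-\cos t$. Fix a smooth, even, periodic $W$ with mean zero, and a direction $(e_1,e_2)\in\{(1,0),(0,1)\}$. For a wavelength $\lambda\le\sigma$, put $h:=c\lambda^\beta$, where $c>0$ is small in terms of $W$ and $\beta$. Let $N_1,N_2$ be independent with a symmetric density $q$. We compare two models.

*The smooth model* has density $s$, curve $v_0$ and noise $(N_1,N_2)+\ell hW(\Theta)(e_1,e_2)$. Only one coordinate receives the extra term, so the two noise variables are independent.

*The rippled model* has noise $(N_1,N_2)$. Its noiseless point is
$$(t,v_0(t))+hW(t/\lambda)(e_1,e_2),$$
where $t$ has density $s(t)\bigl(1+e_1(h/\lambda)W'(t/\lambda)\bigr)$. This integrates to one because $W'$ is odd.

Both models satisfy (a) and (b) for large $B$. We check this for the rippled model.

- If $e_1=0$, its density is $s$ and its curve is $\tilde v(x)=v_0(x)+hW(x/\lambda)$.
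- If $e_1=1$, the map $t\mapsto t+hW(t/\lambda)$ has an inverse $t(x)=x-h\tilde W(x/\lambda)$. Each derivative of $\tilde W$ is bounded uniformly in $h/\lambda\le c$. The first coordinate has the Lipschitz density $s(t(x))$, and the curve is $\tilde v(x)=v_0(t(x))$.

In both cases $(\tilde v-v_0)^{(j)}=O(c\lambda^{\beta-j})$ for each $j$. The case $j=1$ gives the slope conditions, and the cases $j\le d+1$ give the smoothness conditions.

**Lemma 2** *Suppose $q$ is entire and bounded on horizontal strips, and let $\Gamma(y):=\sup_{|y'|\le y}\int|q(x+iy')|\,dx$. For $\lambda\le b\le1$, the densities $p_0,p_1$ of $(X,Y)$ in the smooth and rippled models satisfy*
$$\|p_1-p_0\|_1\lesssim e^{-b/\lambda}\,\Gamma(4b\ell)^2 .$$

Proof: Write $q_\sigma(x):=\ell q(\ell x)$ and, for fixed $(x,y)$,
$$g(t,\vartheta):=s(t)\bigl(1+e_1\tfrac h\lambda W'(\vartheta)\bigr)\,q_\sigma\bigl(x-t-e_1hW(\vartheta)\bigr)\,q_\sigma\bigl(y-v_0(t)-e_2hW(\vartheta)\bigr).$$
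Expand $g(t,\vartheta)=\sum_jg_j(t)e^{ij\vartheta}$. We have $p_1=\int g(t,t/\lambda)\,dt$. We also have $p_0=\int g_0(t)\,dt$, because $W'$ times any continuous function of $W$ integrates to zero over a period. Hence
$$p_1-p_0=\sum_{j\ne0}\int g_j(t)e^{ijt/\lambda}\,dt .$$
Each $g_j$ is entire and has Gaussian decay in horizontal strips. Moving the contour to $\operatorname{Im}t=b\operatorname{sign}j$ produces a factor $e^{-|j|b/\lambda}$. On this line, $|\operatorname{Im}v_0|\le2b+\sinh b\le4b$ and $\int|s|\le e^{1/2}$. Integrating absolute values over $x$ and $y$ therefore bounds the $j$th term by $Ce^{-|j|b/\lambda}\Gamma(4b\ell)^2$. Sum over $j$. □

**Theorem 1** *Let $\beta\ge1$ and $2\le k\le p$, and let $B$ be large in terms of $\beta$ and $p$. For $n\le e^\ell$, the minimax errors of $\kappa_k(N_X)$ and of $\kappa_k(N_Y)$ over $\mathcal M(\beta,p,B)$ are both*
$$\gtrsim n^{-1/2}+\ell^{-k(\beta-1)} .$$

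Proof: If the laws of the samples from two models have total variation distance below $1/2$, the minimax error is at least half the difference of their parameters.

By Lemma 1, choose a centered $W$ with $\kappa_k(W(\Theta))\ne0$. Take $q(x)\propto(\sin x/x)^{2p+2}$. Then (c) holds in both models and $\Gamma(y)\lesssim e^{(2p+2)y}$. With $b=1$ and $\lambda=\sigma/(16p+18)$, Lemma 2 gives $\|p_1-p_0\|_1\lesssim e^{-2\ell}$. The laws of the samples are therefore at distance $O(e^{-\ell})$. The cumulants in the chosen coordinate differ by
$$(\ell h)^k|\kappa_k(W(\Theta))|\asymp\ell^{-k(\beta-1)}.$$

For the term $n^{-1/2}$, keep $s$ and $v_0$ and start from standard normal noise. Add to one noise density $c'n^{-1/2}$ times the $k$th Legendre polynomial restricted to $[-1,1]$. This preserves the moments below order $k$ and changes $\kappa_k$ by order $n^{-1/2}$. The $\chi^2$ divergence per observation is $O(c'^2/n)$, so a small $c'$ suffices. □

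Janzing et al. also assume $\mathbb E|N|^j/j!\to0$. The theorem remains true under this assumption: replace $q$ in both models by a smooth, symmetric, compactly supported truncation within $e^{-2\ell}$ in total variation. The difference of the cumulants is unchanged. For $\beta=1$, the theorem shows that the minimax error does not vanish as $\ell\to\infty$.

## 3 Identifying Cumulants from Data

Near a point where the slope is $m$, the residual of $Y$ from the curve is approximately $\sigma(N_Y-mN_X)$. Comparing different slopes separates the two noise variables; this is the idea of Janzing et al. [2009]. Its accuracy is limited because $N_X$ also moves each observation to a place where the slope and the density are slightly different.

We remove this effect by deconvolving $X$ with the current estimate of the law of $N_X$, and iterating. What remains is an unresolved part of the curve of size $\ell^{1-\beta}$ in noise units. We will show that it affects the $k$th cumulant only through its $k$th power.

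**Notation.** Let $\beta>1$, $k\ge2$ and $n\ge\ell^3$. Let $\psi_X,\psi_Y$ be the logarithms of the characteristic functions of $N_X,N_Y$. They have $p$ bounded derivatives on an interval $[-\rho_0,\rho_0]$ that depends only on $B$. Put
$$R:=\lceil k\beta\rceil,\qquad\rho_{r+1}:=\rho_r/(16B^2).$$
Fix a Schwartz function $K\ge0$ with integral one whose Fourier transform is supported in $[-\rho_R/4,\rho_R/4]$. Let $\chi_r$ be a smooth even cutoff, supported in $(-\rho_r,\rho_r)$ and equal to one on $[-\rho_r/2,\rho_r/2]$.

By (a) and (b), there is a constant $b_0>0$ such that $s(t)$, $s(t+1)$ and $v'(t+1)-v'(t)$ are at least $1/(2B)$ for $t\in[0,b_0]$. Let $\mathcal G:=\sigma\mathbb Z\cap[0,b_0]$. We call the elements of $\mathcal G\cup(\mathcal G+1)$ grid points, and write $\operatorname{avg}_t$ for the average over $\mathcal G$.

Given an estimate $\tilde\psi$ of $\psi_X$ in round $r$, define $Q$ by
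$$\int e^{i\xi x}Q(x)\,dx=\chi_r(\xi)e^{-\tilde\psi(\xi)} .$$
For a block of $n'$ observations and a function $\varphi(u,z)$, the deconvolved local average at $t$ is
$$\langle\varphi\rangle_t:=\frac{\ell}{n'}\sum_{j=1}^{n'}\int\varphi\bigl(\ell(X_j-t)+x,\ \ell Y_j\bigr)Q(x)\,dx .$$

**Algorithm 1** Iterated deconvolution

1. Split the sample into $2(R+1)$ blocks of equal size. Set $\tilde\psi:=0$.
2. For $r=0,\dots,R$, perform steps 3 to 5.
3. **Curve.** On a fresh block, find for each grid point $t$ the polynomial $P_t$ of degree at most $d$ with $\langle u^\nu K(u)(z-P_t(u))\rangle_t=0$ for $\nu=0,\dots,d$. Put $m_t:=P_t'(0)$.
4. **Residuals.** On a fresh block, compute for $|\gamma|\le\rho_r/(8B)$
$$\hat S_t(\gamma):=\langle K(u)e^{i\gamma(z-P_t(u))}\rangle_t,\qquad\hat\Lambda_t(\gamma):=\log\bigl(\hat S_t(\gamma)/\hat S_t(0)\bigr).$$
5. **Update.** On $[-\rho_{r+1},\rho_{r+1}]$ define
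$$f(\xi):=\operatorname{avg}_t\,(\hat\Lambda_{t+1}-\hat\Lambda_t)(-\xi/m_{t+1}),\qquad(\mathcal Tg)(\xi):=\operatorname{avg}_t\,g(\xi m_t/m_{t+1}).$$
Add $\sum_{j\ge0}\mathcal T^jf$ to $\tilde\psi$, and subtract a linear function so that $\tilde\psi'(0)=0$.
6. **Output** $\hat\kappa_k(N_X):=(-i)^k\tilde\psi^{(k)}(0)$ and $\hat\kappa_k(N_Y):=(-i)^k\operatorname{avg}_t\hat\Lambda_t^{(k)}(0)$ from the last round. If a step is undefined, output zero.

Step 3 is a local polynomial fit with deconvolution, in the spirit of Delaigle et al. [2009]. The symmetry $\tilde\psi(-\xi)=\overline{\tilde\psi(\xi)}$ is preserved in each round, so $Q$ and $P_t$ are real.

**The induction hypothesis.** Put
$$\eta:=\max\{\ell^{1-\beta},\,n^{-1/(2k)}\},\qquad\delta:=\eta+\sigma .$$
Both tend to zero as $\ell\to\infty$. In round $r$ we use the weights
$$\omega_l:=\eta^{\min(l,k)}+\delta^r,\qquad\omega_l':=\eta^{\min(l,k)}+\delta^{r+1}.$$
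They are nonincreasing in $l$ and satisfy
$$\omega_j\omega_l\lesssim\omega_{j+l},\qquad\delta\omega_l\lesssim\omega_l',\qquad\omega_j'\omega_l\lesssim\omega_{j+l}'\quad(\text{the last for }j\ge1).\tag{2}$$
At the start of round $r$, the error $a:=\psi_X-\tilde\psi$ has $a(0)=a'(0)=0$. Our hypothesis is
$$|a^{(l)}|\lesssim\omega_l\quad\text{on }[-\rho_r,\rho_r],\qquad1\le l\le L_r.\tag{$H_r$}$$
Each round uses finitely many more derivatives than it returns. We therefore set $L_{R+1}:=k$, choose each $L_r$ large in terms of $L_{r+1}$, and finally choose $p$ large in terms of $L_0$. These choices depend only on $\beta$ and $k$. The hypothesis $(H_0)$ holds by (c).

Assume $(H_r)$ and condition on the blocks already used. Put $A:=e^a$. The chain rule and (2) give
$$|A^{(l)}|+|(1/A)^{(l)}|\lesssim\omega_l,\qquad0\le l\le L_r.\tag{3}$$
The function $J(x):=\mathbb E\,Q(x-N_X)$ has Fourier transform $\chi_rA$. Hence both $Q$ and $J$ are $O((1+|x|)^{-L_r})$. With $V_t(u):=\ell v(t+\sigma u)$, we have
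$$\mathbb E\langle\varphi\rangle_t=\iint s(t+\sigma u)\,\mathbb E\varphi\bigl(u+x,V_t(u)+N_Y\bigr)J(x)\,dx\,du.\tag{4}$$
The next lemma says that, under this integral, a factor $x^j$ has size $\omega_j$.

**Lemma 3** *For $|\xi|\le\rho_r/4$, let*
$$G_{\nu,j}(u,\xi):=\int(u+x)^\nu K(u+x)\,x^je^{i\xi x}J(x)\,dx .$$
*If $M\ge2$ and $j+M\le L_r$, then*
$$|G_{\nu,j}(u,\xi)|\lesssim\omega_j(1+|u|)^{-M},\qquad\int G_{\nu,j}(u,\xi)\,du=(-i)^jA^{(j)}(\xi)\int u^\nu K(u)\,du .$$

Proof: Write $u^\nu K(u)=\int K_\nu(\zeta)e^{i\zeta u}d\zeta$, where $K_\nu$ is smooth and supported in $|\zeta|\le\rho_r/4$. Since $\chi_r(\xi+\zeta)=1$ there,
$$G_{\nu,j}(u,\xi)=(-i)^j\int K_\nu(\zeta)e^{i\zeta u}A^{(j)}(\xi+\zeta)\,d\zeta .$$
The bound follows from (3), after $M$ integrations by parts when $|u|\ge1$. The identity follows from Fubini's theorem. □

Let $P_t^*$ be the Taylor polynomial of $V_t$ at zero of degree $d$. Its linear coefficient is $v'(t)$, its higher coefficients are $O(\sigma)$, and $|V_t(u)-P_t^*(u)|\lesssim\eta|u|^\beta$. Write $S_t:=\mathbb E\hat S_t$. The following bounds on sampling errors are proved in the Appendix.

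**Lemma 4** *Assume $(H_r)$. Each of the following holds with any prescribed probability less than one, with constants depending on that probability.*

*(i) The averages $\langle u^\nu K\rangle_t$ and $\langle u^\nu K(z-P_t^*)\rangle_t$, $\nu\le2d$, are within $O(n^{-1/4})$ of their means at all grid points.*

*(ii) Suppose that $P_t-P_t^*$ has bounded coefficients and $|S_t|\gtrsim1$ at all grid points, and let $|c_t|\le2B$ be fixed numbers. Then the derivatives of orders $1,\dots,L_{r+1}$ of*
$$\xi\mapsto\operatorname{avg}_t\,\log(\hat S_t/S_t)(c_t\xi)$$
*are $O(n^{-1/2})$ uniformly on $|\xi|\le\rho_{r+1}$. The same holds with $\hat S_{t+1}/S_{t+1}$.*

We work on these events from now on. For any polynomial $P$ of degree at most $d$, we can write
$$P(u+x)-P(u)=P'(0)\,x+x\,\Pi(u+x,x),\tag{5}$$
where $\Pi$ is a polynomial whose coefficients are linear in the coefficients of $P$ of degree at least two.

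**Lemma 5** *The coefficients of $P_t-P_t^*$ are $O(\omega_1')$.*

Proof: These coefficients solve a linear system with matrix $\langle u^{\nu+\nu'}K\rangle_t$ and right side $\langle u^\nu K(z-P_t^*)\rangle_t$. By (4) and Lemmas 3 and 4, the matrix is
$$s(t)\int u^{\nu+\nu'}K(u)\,du+O(\sigma+n^{-1/4}).$$
It has a bounded inverse because $K\ge0$ and $s(t)\ge1/(2B)$.

In the mean of the right side, use (5) to split
$$V_t(u)-P_t^*(u+x)=(V_t-P_t^*)(u)-x\,\Pi(u+x,x)-v'(t)\,x .$$
By Lemma 3, the first part contributes $O(\eta)$ and the second $O(\sigma\omega_1)$. The third contributes $-v'(t)\int s(t+\sigma u)G_{\nu,1}(u,0)\,du$. This is also $O(\sigma\omega_1)$, because $s$ is Lipschitz and $A'(0)=0$. Finally, $\eta+\sigma\omega_1+n^{-1/4}\lesssim\omega_1'$. □

In particular $m_t=v'(t)+O(\delta)$. Hence $1/(2B)\le m_t\le2B$ at all grid points, and $m_t/m_{t+1}\le\theta$ for $t\in\mathcal G$, with a constant $\theta<1$.

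**Lemma 6** *For $|\gamma|\le\rho_r/(8B)$ we have $|S_t(\gamma)|\asymp|e^{\psi_Y(\gamma)}|$ and*
$$\partial_\gamma^l\bigl[\log S_t(\gamma)-\psi_Y(\gamma)-a(-m_t\gamma)\bigr]=O(\omega_l'),\qquad1\le l\le L_{r+1}.$$

Proof: Write $m:=m_t$ and $\Delta:=V_t-P_t$, and apply (5) to $P_t$. By Lemma 5, $|\Delta(u)|\lesssim\omega_1'(1+|u|)^\beta$ and the coefficients of $\Pi$ are $O(\delta)$. By (4), $S_t=e^{\psi_Y}F$, where
$$F(\gamma)=\int s(t+\sigma u)\,e^{i\gamma\Delta(u)}\,G(u,\gamma)\,du,\qquad G(u,\gamma)=\int K(u+x)\,e^{-i\gamma x(m+\Pi)}J(x)\,dx .$$

Differentiating $G$ $j$ times in $\gamma$ inserts the factor $(-ix)^j(m+\Pi)^j$. Expand this factor, and expand $e^{-i\gamma x\Pi}$ to degree $r$ with a remainder of size at most $|\gamma x\Pi|^{r+1}$. Fix $M>\beta L_{r+1}+2$. There are three kinds of terms.

- The term free of $\Pi$ is $(-im)^jG_{0,j}(u,-m\gamma)$.
- Each other polynomial term is $O(\delta)$ times some $G_{\nu,j'}(u,-m\gamma)$ with $j'\ge j$.
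- The remainder is $O(\delta^{r+1}(1+|u|)^{-M})$, by the decay of $K$ and $J$.

Lemma 3 therefore gives
$$\partial_\gamma^jG(u,\gamma)=(-im)^jG_{0,j}(u,-m\gamma)+O\bigl(\delta\omega_j(1+|u|)^{-M}\bigr).\tag{6}$$

Now apply Leibniz's rule to $F^{(l)}$. A term with $j<l$ derivatives on $G$ contains $\Delta^{l-j}$. By (2), it is $O((\omega_1')^{l-j}\omega_j)=O(\omega_l')$. In the term with $j=l$, replace $s(t+\sigma u)e^{i\gamma\Delta(u)}$ by $s(t)$ and drop the error in (6). This costs $O(\delta\omega_l)$. By Lemma 3, what remains is $s(t)\,\partial_\gamma^l[A(-m\gamma)]$.

Thus $F(\gamma)-s(t)A(-m\gamma)$ is $O(\delta)$, and its $l$th derivative is $O(\omega_l')$ for $l\ge1$. By (2) and (3), the same bounds hold for
$$\frac{F(\gamma)}{s(t)A(-m\gamma)}-1 .$$
By the chain rule and (2), they also hold for the logarithm of this ratio. □

**Theorem 2** *Let $\beta>1$ and $k\ge2$, and let $p$ be large in terms of $\beta$ and $k$. For $n\ge\ell^3$ and every model in $\mathcal M(\beta,p,B)$, with probability at least $3/4$ both outputs of Algorithm 1 have error*
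$$\lesssim n^{-1/2}+\ell^{-k(\beta-1)} .$$
*If in addition $B$ is large and $n\le e^\ell$, this is the exact order of the minimax error.*

Proof: Assume $(H_r)$. In the definition of $f$, the function $\psi_Y$ cancels. Lemmas 4 and 6, together with $n^{-1/2}\le\eta^k$, give
$$f=a-\mathcal Ta+g,\qquad g(0)=0,\qquad|g^{(l)}|\lesssim\omega_l'\quad(1\le l\le L_{r+1}).$$
The operator $\mathcal T$ multiplies the supremum of each derivative of positive order by at most $\theta$. Hence the series in step 5 converges, and
$$\sum_{j\ge0}\mathcal T^jf=a+\sum_{j\ge0}\mathcal T^jg .$$
The new error is $-\sum_j\mathcal T^jg$ with its linear part removed. It satisfies $(H_{r+1})$.

In round $R$ we have $\delta^R\lesssim\eta^R+\sigma^R\lesssim\eta^k$, so $\omega_k$ and $\omega_k'$ are $O(\eta^k)$. The bound for $\hat\kappa_k(N_X)$ follows from $(H_{R+1})$. The bound for $\hat\kappa_k(N_Y)$ follows from $(H_R)$, Lemma 6 and Lemma 4(ii) with $c_t=1$. We used a bounded number of events, so their total failure probability can be kept below $1/4$. The last claim follows from Theorem 1. □

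For $\beta=2$, the floors for the variance, the third cumulant and the fourth cumulant are $\ell^{-2}$, $\ell^{-3}$ and $\ell^{-4}$. Each fixed moment is a polynomial in the cumulants, so it can be estimated with error $O(n^{-1/2}+\ell^{-2})$.

## 4 Noise of Known Shape

Suppose now that $N_X=c_X\varepsilon_1$ and $N_Y=c_Y\varepsilon_2$, with unknown $c_X,c_Y\in[1/2,2]$. Here $\varepsilon_1,\varepsilon_2$ have one known law with mean zero, variance one and all moments finite. We keep (a) and (b), with $B$ large. The variances can then be read off any nonzero cumulant, and Theorem 2 suggests using a high one.

**Theorem 3** *Let $\beta>1$ and $n=\lceil\ell^\alpha\rceil$, with fixed $\alpha>\max\{3,4(\beta-1)\}$. Constants may depend on $\alpha$ and on the known law.*

*(i) If the law is not Gaussian, the minimax error of each noise variance is $O(n^{-1/2})$.*

*(ii) If the law is Gaussian, this error has exact order $\ell^{-2(\beta-1)}(\log\ell)^{-\beta}$, which is of larger order than $n^{-1/2}$.*

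Proof: (i) We use the theorem of Marcinkiewicz [1939]: if the exponential of a polynomial is a characteristic function, the polynomial has degree at most two. If only finitely many cumulants of $\varepsilon_1$ were nonzero, its moment series would converge everywhere to such an exponential, and $\varepsilon_1$ would be Gaussian. We can therefore choose $k\ge2$ with $\kappa_k(\varepsilon_1)\ne0$ and $k(\beta-1)\ge\alpha/2$. Theorem 2 estimates $c_X^k\kappa_k(\varepsilon_1)$ and $c_Y^k\kappa_k(\varepsilon_1)$ with error $O(n^{-1/2})$. The variances are Lipschitz functions of these quantities.

(ii) *Lower bound.* Use the two models of Section 2 with standard normal $q$, so that $\Gamma(y)=e^{y^2/2}$. Take
$$b=\sigma\sqrt{\log n},\qquad\lambda=\frac{\sigma}{18\sqrt{\log n}} .$$
Lemma 2 gives $\|p_1-p_0\|_1\lesssim n^{-18}n^{16}=n^{-2}$.

By Lemma 1, let $W(\Theta)$ have the first $M$ Gaussian moments, where $M(\beta-1)\ge2\alpha$. Put $\tau:=\ell h$. Taylor's formula in $L^1$ for translates of $q$ shows that $N_1+\tau W(\Theta)$ is within $O(\tau^{M+1})=O(n^{-2})$ of $\mathcal N(0,1+\tau^2)$ in total variation. Make this replacement in the smooth model. Both models now have Gaussian noise, and the laws of their samples are at distance $O(1/n)$. Their variances in the chosen coordinate differ by
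$$\tau^2\asymp\ell^{-2(\beta-1)}(\log\ell)^{-\beta}.$$

*Upper bound.* On half of the sample, Theorem 2 gives an estimate $\hat c_X^2$ with error $O(\ell^{-2(\beta-1)})$. Its proof allows any fixed failure probability. Put $\Omega^2:=c_0\log\ell$ for a small $c_0>0$. Regard the data as model (1) with scale $\ell':=\Omega\ell$ and noise $\Omega N_X,\Omega N_Y$. On the other half, run Algorithm 1 at scale $\ell'$ with $k=2$, starting from $\tilde\psi(\xi)=-\Omega^2\hat c_X^2\xi^2/2$. Then $(H_0)$ holds, and $n/2\ge\ell'^3$.

The noise laws enter the deterministic bounds of Lemmas 3, 5 and 6 only through $a$ and the exact factor $e^{\psi_Y}$. Those bounds are therefore unchanged. The bounds in the proof of Lemma 4 depend polynomially on finitely many noise moments, on the derivatives of $e^{-\tilde\psi}=Ae^{-\psi_X}$, and on $\sup|e^{-\psi_Y}|$. Each of these is at most $e^{C\Omega^2}$. Thus Lemma 4 holds with $n$ replaced by $\tilde n:=ne^{-C'\Omega^2}$ in its bounds, where $C'$ does not depend on $c_0$.

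Since $\alpha>4(\beta-1)$, a small $c_0$ ensures $\tilde n^{-1/4}\le\ell'^{\,1-\beta}$. The induction then runs with $\eta=\ell'^{\,1-\beta}$ and estimates $\Omega^2c_X^2$ and $\Omega^2c_Y^2$ with error $O(\eta^2)$. Dividing by $\Omega^2$ gives $O(\ell^{-2(\beta-1)}\Omega^{-2\beta})$, as claimed. □

In linear models, Gaussian distributions are the classical obstacle to identification [Reiersøl, 1950]. Theorem 3 shows that they keep a special role when the curve is nonlinear: among the shapes considered here, the Gaussian is the only one for which the variances have an error floor of polynomial order in $\ell$.

## 5 Conclusion and Future Work

We have determined the optimal accuracy of small-noise recovery in the monotone CAN models of Definition 1, for every cumulant of order at least two, every $\beta>1$ and $\ell^3\le n\le e^\ell$, given enough noise moments. The variances, on which the causal decision rule of Janzing et al. rests, are the cumulants that can be recovered least accurately.

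Our lower bounds concern the worst case at a finite sample size, so they are compatible with exact identifiability of each individual model. The estimator uses $\ell$, $\beta$ and $B$, and we have not studied its practical performance. Adaptation to these parameters, and curves with several nearby branches, are left for future work.

## Appendix: proof of Lemma 4

Put $U:=\ell(X-t)$ and $Z:=1+|N_X|+|N_Y|$. Since $v$ is Lipschitz, for $P=P_t$ or $P=P_t^*$ we have
$$|\ell Y-P(U+x)|\lesssim Z+|x|+(1+|U+x|)^\beta .$$
Consider one observation's summand in any of the averages in (i), or in $\hat S_t^{(l)}(\gamma)$ with $l\le L_{r+1}+1$. By the decay of $K$ and $Q$, it is bounded by a constant times
$$\ell\,(1+\ell|X-t|)^{-2}Z^{L_{r+1}+1}.\tag{7}$$
A Lipschitz density is bounded. Integrating over $T$ first therefore shows that (7) has $j$th moment $O(\ell^{j-1})$ for $j=1,2,4$. Each centered average thus has fourth moment
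$$O(\ell^2/n^2+\ell^3/n^3)=O(\ell^2/n^2).$$

On a fixed interval we have
$$\sup|g|^j\lesssim\int\bigl(|g|^j+|g'|^j\bigr),\qquad j=2,4.\tag{8}$$
Use (8) for the supremum over $\gamma$, sum over the $O(\ell)$ grid points, and apply Markov's inequality. All the centered averages, including the derivatives of $\hat S_t-S_t$ up to order $L_{r+1}$, are then
$$O(\ell^{3/4}n^{-1/2})=O(n^{-1/4}),$$
because $n\ge\ell^3$. This proves (i).

For (ii), put $D_t:=(\hat S_t-S_t)/S_t$. By (7), the derivatives of $S_t$ up to order $L_{r+1}+1$ are bounded, and hence so are those of $1/S_t$. It follows that
$$\log(\hat S_t/S_t)=D_t+O(n^{-1/2}),$$
together with all derivatives up to order $L_{r+1}$.

Each derivative of $\operatorname{avg}_tD_t(c_t\xi)$ up to order $L_{r+1}+1$ is a centered sample mean. Since $|\mathcal G|\asymp\ell$ and $\sum_{t\in\mathcal G}(1+\ell|X-t|)^{-2}\lesssim1$, the bound (7) shows that its summands are $O(Z^{L_{r+1}+1})$. Its variance is therefore $O(1/n)$. Now (8) with $j=2$ and Markov's inequality give the claim. The argument for $\mathcal G+1$ is the same. □
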